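# The Expressive Power of Rules and Constraints on Simple Conceptual Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Baget and Mugnier extended simple conceptual graphs with inference rules, evolution rules and constraints, and classified the decision problems of the resulting models. This paper determines what these models can express. Fixed rules and constraints, which may use auxiliary types but no individual markers, define the class of facts that they accept. We prove that, on ground facts, *finite expansion sets with constraints define exactly the decidable classes closed under retracts*. One constraint, "every $p$ is a $q$", always suffices. On facts without individual markers, they define exactly the decidable classes invariant under logical equivalence.

We also characterize the more general models on ground facts. With arbitrary rules, $\mathcal{SRC}$ defines the $\Pi^0_2$ classes closed under retracts, $\mathcal{SEC}$ the recursively enumerable classes, and $\mathcal{SREC}$ the $\Sigma^0_3$ classes. Finally, we show that the complexity problems left open for range restricted and disconnected constraints are $\Theta_2^P$-complete when arities are bounded.

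## 1. Introduction

Simple conceptual graphs (SGs) represent positive, conjunctive and existential knowledge, and are compared by a graph homomorphism called projection. Baget and Mugnier (2002), hereafter BM, built a family of models on them from three further kinds of knowledge:

1. *inference rules*, now known as existential rules, which complete the description of a world;
2. *constraints*, which decide whether a world is acceptable;
3. *evolution rules*, which lead from one acceptable world to another.

They proposed this family as a general framework for modeling, and introduced *finite expansion sets* of rules to make reasoning decidable. Their results tell how hard it is to reason with a given specification. They leave aside the question that a modeler meets first: which requirements have a specification at all?

For rules alone the answer is now known. Rules express the recursively enumerable classes of facts closed under homomorphisms (Rudolph & Thomazo, 2015), and finite expansion sets express the decidable ones (Bourgaux, Carral, Krötzsch, Rudolph, & Thomazo, 2021). These theorems concern monotonic reasoning. A positive constraint is not monotonic, since one new fact may violate it and another may repair the violation. To our knowledge, no exact characterization was known for a model combining rules with such constraints.

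We give these characterizations. Throughout, a specification may use auxiliary types but no individual markers. The central result is that a class of ground facts can be validated by a finite expansion set and constraints if and only if it is decidable and *closed under retracts*. This is a much weaker requirement than monotonicity. It is met by planarity, by connectedness and by non-3-colorability. On facts without individual markers, every decidable condition on the logical content of the facts can be validated. The same construction leads to the expressive power of the undecidable models, and so to their exact degrees of undecidability. The two theorems on rules alone serve as tools in the proofs.

Section 2 fixes the definitions and Section 3 surveys the results. Section 4 adapts the known theorems on rules. Section 5 treats inference rules with constraints, and Section 6 adds evolution rules. Section 7 settles the complexity questions on particular constraints that BM left open. Related works are discussed in Section 8.

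## 2. Basic Notions

### 2.1 Graphs and Retracts

A *vocabulary* is a finite set of types, each with a positive arity. We treat concept types as unary types and assume that distinct types are incomparable (see BM, Prop. 1 and 2). A SG, or simply a *graph*, is then a finite set of atoms $t(a_1,\dots,a_k)$. The arguments are its *nodes*, and each is individual or generic. A graph is *ground* if all its nodes are individual, and *anonymous* if all are generic. We write $G_\sigma$ for the set of atoms of $G$ whose type is in $\sigma$.

A *homomorphism* $h:G\to H$ is a mapping of nodes such that $h(G)\subseteq H$. It may move individual nodes, and so may an isomorphism. A *projection* is a homomorphism that fixes individual nodes. Two graphs are *equivalent* if each projects into the other.

The *irredundant form* $irr(G)$ is a minimal subgraph equivalent to $G$. Every projection of an irredundant graph into itself is an automorphism, so equivalent irredundant graphs are isomorphic. Ground graphs are irredundant.

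**Definition 1 (Retract)** *A subgraph $A$ of $B$ is a* retract *of $B$ if some homomorphism $B\to A$ is the identity on the nodes of $A$.*

A ground graph can have proper retracts. For instance, $\{t(a)\}$ is a retract of $\{t(a),t(b)\}$.

**Property 1** *If $e:A\to B$ and $r:B\to A$ are homomorphisms and $r\circ e$ is an automorphism, then $e(A)$ is a retract of $B$ isomorphic to $A$.*

*Proof:* The mapping $e$ is injective, and $e\circ(r\circ e)^{-1}\circ r$ maps $B$ to $e(A)$ and fixes the nodes of $e(A)$. □

### 2.2 Rules

*Until Section 7, rules, constraints and goals contain no individual marker.* Sets of rules and constraints are finite.

A rule is written $X\to\exists\vec z\;Y$, with hypothesis $X$ and conclusion $Y$. Applying it to $G$ according to a projection $\pi:X\to G$ adds $\pi(Y)$, with new generic nodes for $\vec z$. The rule is *range restricted* if $\vec z$ is empty. A *derivation* is any finite sequence of applications, possibly with repetitions (BM, Def. 8). A graph is *deducible* from $(G,\mathcal R)$ if it projects into a graph $\mathcal R$-derived from $G$.

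Two observations follow by induction on derivations.

- *Replay.* If $H$ is derived from $G$, every homomorphism $G\to G'$ extends to a homomorphism from $H$ to a graph derived from $G'$.
- *Layering.* If no hypothesis of $\mathcal R_1$ uses a type occurring in a conclusion of $\mathcal R_2$, an $(\mathcal R_1\cup\mathcal R_2)$-derivation can be reordered so that its $\mathcal R_1$-steps come first.

A graph is a *model* of $\mathcal R$ if every projection of a hypothesis into it extends to the conclusion. A homomorphism from $G$ to a model extends to every graph derived from $G$.

The set $\mathcal R$ is a *finite expansion set* (f.e.s.) if from every graph $G$ one can derive a graph whose irredundant form is a model of $\mathcal R$ (BM, Def. 15 and Prop. 5). This model is the *full graph* $G^{\mathcal R}$. Equivalent facts have equivalent, hence isomorphic, full graphs.

Our finite expansion sets will satisfy a stronger condition. A *chase* is a finite or infinite sequence of applications such that each one uses a projection not yet extendable to the conclusion, and every projection of a hypothesis eventually becomes extendable. We call $\mathcal R$ *terminating* if every chase from every graph is finite. A finite chase ends in a model, whose irredundant form is again a model. Thus a terminating set is a f.e.s.

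### 2.3 Constraints and the Three Models

A constraint $C$ has the same form as a rule. We write it $X\Rightarrow\exists\vec z\;Y$, with *trigger* $X$ and *obligation* $Y$. A *violation* of $C$ in $H$ is a projection $\pi:X\to irr(H)$ that does not extend to $Y$. A *negative* constraint forbids a graph $X$. It is the special case where $Y$ uses a type absent from facts and rules.

A violation $\pi$ in $H$ is *$\mathcal R$-restorable* if there are a graph $H'$ derived from $H$ and a projection $\pi':H'\to irr(H')$ such that $\pi'\circ\pi$ extends to $Y$.

**Definition 2 (BM, Def. 12–14)**

- *In $\mathcal{SRC}$, $(G,\mathcal R,\mathcal C)$ is* consistent *if every violation in every graph derived from $G$ is restorable. A goal $Q$ is* deduced *if, in addition, it is deducible from $(G,\mathcal R)$.*
- *In $\mathcal{SREC}$, an* evolution *is a sequence of worlds $G=G_0,\dots,G_k$ such that every $(G_i,\mathcal R,\mathcal C)$ is consistent, and each world is obtained from the previous one by an $\mathcal R$-derivation followed by one application of a rule of $\mathcal E$. A goal $Q$ is* deduced *if it is deducible from $(G_k,\mathcal R)$ for some evolution.*
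- *$\mathcal{SEC}$ is $\mathcal{SREC}$ with $\mathcal R=\emptyset$.*

When $\mathcal R$ is a f.e.s., $(G,\mathcal R,\mathcal C)$ is consistent iff $G^{\mathcal R}$ has no violation, and both problems of $\mathcal{SRC}$ are decidable (BM, Prop. 8 and 9).

## 3. An Overview of the Results

**Definition 3 (Definable classes)** *A* class *over $\sigma$ is a set $P$ of nonempty $\sigma$-graphs closed under isomorphism. A pair $(\mathcal R,\mathcal C)$* defines $P$ by consistency *if, for every nonempty ground $\sigma$-graph $G$, $(G,\mathcal R,\mathcal C)$ is consistent iff $G\in P$. Definition* by deduction*, with a fixed goal, is analogous. Rules, constraints and goals may use types outside $\sigma$.*

If $G$ ranges over anonymous graphs instead, we speak of definition *on anonymous facts*. A class is *closed under retracts* if it contains all retracts of its members. Complements are taken among nonempty $\sigma$-graphs.

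Complexity notions refer to a usual encoding of graphs. By applying a defining formula to the least encoding of a graph, a $\Pi^0_2$ class can be written as the intersection of a uniformly recursively enumerable (r.e.) sequence of classes. Likewise, a $\Sigma^0_3$ class is the union of a uniformly $\Pi^0_2$ sequence of classes.

| Model | Restriction | Classes of ground facts defined | Theorem |
|---|---|---|---|
| $\mathcal{SRC}$ | $\mathcal R$ f.e.s. | decidable, closed under retracts | 2 |
| $\mathcal{SRC}$ | none | $\Pi^0_2$, closed under retracts | 2 |
| $\mathcal{SEC}$, $\mathcal{SREC}$ | range restricted rules | NP | 4 |
| $\mathcal{SEC}$ | none | r.e. | 4 |
| $\mathcal{SREC}$ | $\mathcal R$ f.e.s. | r.e. | 4 |
| $\mathcal{SREC}$ | none | $\Sigma^0_3$ | 4 |
| $\mathcal{SEC}$ | negative constraints | r.e., locally stable (Def. 5) | 5 |
| $\mathcal{SREC}$ | negative constraints | $\Sigma^0_2$, complement closed under retracts | 5 |

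Table 1: Exact expressive power of the models

The idea behind the first two lines is as follows. Rules can list subgraphs $A$ of the facts $G$, but they cannot recognize that a list is complete. They can, however, recognize that $A$ is *not a retract* of $G$, because this information survives every homomorphism that keeps the nodes of $A$ distinct. The constraint will require, for each listed $A$, a proof that $A$ is in $P$ or is not a retract. It is therefore satisfied exactly when all retracts of $G$ are in $P$.

## 4. Rules Alone: Selecting Nodes

We use the following result.

**Theorem 1 (Rudolph & Thomazo, 2015; Bourgaux et al., 2021)** *Let $\mathcal Q$ be a set of $\tau$-graphs such that $D'\in\mathcal Q$ whenever some $D\in\mathcal Q$ has a homomorphism to $D'$. If $\mathcal Q$ is r.e., there is a set $\Sigma$ of rules, using additional types that include a nullary type* goal*, such that* goal *can be derived from a $\tau$-graph $D$ iff $D\in\mathcal Q$. If $\mathcal Q$ is decidable, $\Sigma$ can be chosen terminating.*

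We need a version that marks nodes.

**Definition 4 (Selector)** *A* selector *$S$ assigns to each $\tau$-graph $D$ a set $S(D)$ of its nodes, in such a way that $h(S(D))\subseteq S(D')$ for every homomorphism $h:D\to D'$.*

**Property 2** *Let $S$ be an r.e. selector and let $s\notin\tau$ be a unary type. There is a set of rules $Sel(S,s)$ such that $s(d)$ can be derived from a $\tau$-graph $D$ iff $d\in S(D)$. Its hypotheses use only $\tau$ and new private types, and its conclusions only $s$ and private types. If $S$ is decidable, $Sel(S,s)$ can be chosen terminating.*

*Proof:* Take a new unary type $m$. Let $\mathcal Q$ consist of the graphs $D$ over $\tau\cup\{m\}$ that contain $m(d)$ for some $d\in S(D_\tau)$. This set is closed under homomorphisms, so Theorem 1 provides a set $\Sigma$.

In every rule of $\Sigma$, replace each atom $t(\vec x)$ by $\hat t(z,\vec x)$ and add $par(z)$ to the hypothesis. Here $z$ is a new variable, and $par$ and the $\hat t$ are private types. For all $t\in\tau$ and all positions $i$, add the rules

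$$t(\vec x)\to par(x_i),\qquad par(z),\,t(\vec x)\to\hat t(z,\vec x),$$
$$par(z)\to\hat m(z,z),\qquad \widehat{goal}(z)\to s(z).$$

The *slice* of a node $d$ is the set of atoms $t(\vec a)$ such that $\hat t(d,\vec a)$ is present. The added rules load $D\cup\{m(d)\}$ into the slice of each node $d$ of $D$. The modified rules run $\Sigma$ separately on each slice. Hence $s(d)$ is derivable iff $d\in S(D)$.

Now let $\Sigma$ be terminating, and consider a chase from an arbitrary graph. No $\tau$-atom is created. Thus only finitely many nodes carry $par$, and the added rules are applied finitely often. After their last application, the chase interleaves finitely many chases of $\Sigma$, each starting from a finite slice. It is therefore finite. □

## 5. Inference Rules and Constraints: the $\mathcal{SRC}$ Model

### 5.1 Closure under Retracts

Let $H[C,\pi]$ denote the result of applying the constraint $C$ to $H$ as a rule, according to $\pi$. Consider the following condition on $(G,\mathcal R,\mathcal C)$:

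> $(*)$ For every $H$ derived from $G$, every $C\in\mathcal C$ and every projection $\pi$ of its trigger into $H$, the graph $H[C,\pi]$ is deducible from $(G,\mathcal R)$.

The first part of the next property is essentially Theorem 9 of BM.

**Property 3** *Consistency implies $(*)$. If $G$ is ground, $(*)$ implies consistency.*

*Proof:* Assume consistency, and compose $\pi$ with a projection $H\to irr(H)$. The result either extends to the obligation or is restorable. In both cases there is a projection $g$ of $H$ into a derived graph such that $g\circ\pi$ extends to the obligation. So $H[C,\pi]$ is deducible.

Now let $G$ be ground, assume $(*)$, and let $\pi$ be a violation of $C$ in a derived graph $H$. There is a projection $f$ of $H[C,\pi]$ into a derived graph $H_1$. Choose the new nodes of $H_1$ outside $H$. Then $H'=H\cup H_1$ is derived from $H$.

The nodes common to $H$ and $H_1$ are individual, so $f$ fixes them. Hence $f$ on $H$ and the identity on $H_1$ together form a projection $H'\to H_1\subseteq H'$. Composing it with a projection $H'\to irr(H')$ restores $\pi$. □

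**Property 4** *Every class of ground facts defined in $\mathcal{SRC}$, by consistency or by deduction, is $\Pi^0_2$ and closed under retracts.*

*Proof:* Consistency says that for every violation there is a restoration. Both are finite objects that can be checked effectively, so consistency is $\Pi^0_2$. Deduction adds an r.e. condition.

Let $r$ retract a consistent ground graph $B$ onto $A$. We verify $(*)$ for $A$. If $H$ is derived from $A$, then $H\cup B$ is derived from $B$. Thus $H[C,\pi]$ projects into a graph $H_1$ derived from $B$. By replay, $r$ extends to a homomorphism from $H_1$ to a graph derived from $A$. The composition fixes the nodes of $A$, so it is a projection of $H[C,\pi]$. Hence $A$ is consistent.

Replay along $r$ also shows that a goal deducible from $B$ is deducible from $A$. □

### 5.2 Listing the Subgraphs of the Facts

Let $node$ be a new unary type. For a $\sigma$-graph $A$, let $A^+$ be $A$ together with the atom $node(a)$ for each of its nodes $a$. The following rules build lists of atoms of $G^+$. In (L1), $t$ ranges over $\sigma$ and $i$ over its positions. In (L3) and (L4), $t$ ranges over $\sigma\cup\{node\}$.

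- (L1) $t(\vec x)\to node(x_i)$
- (L2) $node(x)\to\exists z,s\;\; nil(z),\ list(z),\ sink(s)$
- (L3) $list(y),\ t(\vec x)\to\exists z\;\; next_t(y,\vec x,z),\ back(z,z)$
- (L4) $next_t(y,\vec x,y'),\ back(y',z),\ sink(s)\to next_t(z,\vec x,s),\ back(s,s),\ back(y,z)$
- (L5) $nil(y),\ back(y,z)\to list(z)$
- (L6) $list(y)\to\exists z\;\; tick(y,z),\ list(z)$

Let $\mathcal L$ consist of (L1)–(L5), and let $\mathcal L^\bullet$ consist of all six rules. Rule (L4) walks back through a new list and sends to a sink every extension that would repeat an atom. Rule (L5) releases the list once this walk is complete.

In any graph, we read $next_t(y,\vec a,z)$ as an *arc* from $y$ to $z$ labelled by the atom $t(\vec a)$. We read $tick(y,z)$ as an arc labelled $\bullet$. Let $u$ be a word of labels.

- $u$ *leads to* $w$ if it labels a directed walk from a $nil$ node to $w$.
- $u$ *repeats* if some atom occurs in it twice.
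- $u$ *lists* a nonempty $\sigma$-graph $A$ if it does not repeat and its atoms are exactly those of $A^+$.
- $\#u$ is the number of occurrences of $\bullet$ in $u$.

**Property 5**

1. *$\mathcal L$ is terminating.*
2. *Let $G$ be a nonempty $\sigma$-graph, and let $u$ be a word of atoms of $G^+$ followed by $i$ symbols $\bullet$. Then $u$ leads to some node in some graph $\mathcal L^\bullet$-derived from $G$. If $i=0$, $\mathcal L$ suffices.*
3. *In a graph $\mathcal L^\bullet$-derived from a $\sigma$-graph, a word that leads to $w$ and does not repeat is the only word leading to $w$.*

*Proof:* (1) Consider a chase from an arbitrary graph. Atoms with a type in $\sigma\cup\{node\}$ involve initial nodes only, so there are at most $N$ of them, for some $N$. Rule (L2) is applied at most once. Call *cells* the nodes created by (L3), and call the finitely many other nodes *old*. All $nil$ and $sink$ nodes are old. Hence every cell has exactly one incoming arc. The cells form trees rooted at old nodes, and each node has at most $N$ children.

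A cell $z$ receives $list(z)$ only from (L5). This requires a chain of applications of (L4) that starts from $back(z,z)$ and follows arcs backwards to a $nil$ node. The chain traverses the whole branch above $z$. For each label $t(\vec a)$ of this branch, it adds $next_t(z,\vec a,s)$ and $back(s,s)$ for some sink $s$. These atoms satisfy the conclusion of (L3) for $z$ and $t(\vec a)$, so the chase never makes that application.

The labels on a branch are therefore distinct, and branches have length at most $N$. The chase creates finitely many nodes and adds an atom at each step, so it is finite.

(2) Apply (L1) and (L2). For each atom of $u$ in turn, apply (L3), then (L4) back to the $nil$ node, then (L5). Finally apply (L6) $i$ times.

(3) In such a graph, $nil$ nodes have no incoming arc, nodes created by (L3) or (L6) have exactly one, and all other arcs enter sinks and come from (L4). By induction on the derivation, $back(y,z)$ implies that there is a possibly empty walk from $y$ to $z$. Note that if a walk $W$ from a $nil$ node to $z$ meets no sink, then every walk ending at $z$ is a suffix of $W$.

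Suppose that a walk from a $nil$ node meets a sink. Consider the first arc entering a sink, with origin $z$ and label $t(\vec a)$, and let $W$ be the part of the walk before it. Since this arc comes from (L4), some walk ending at $z$ contains the label $t(\vec a)$. That walk is a suffix of $W$, so the label occurs twice.

A word that does not repeat therefore labels a walk without sinks. Every walk to its end $w$ is a suffix of it, and no proper suffix starts at a $nil$ node. □

### 5.3 One Constraint Suffices

Let $C_0$ be the constraint $p(x)\Rightarrow q(x)$, where $p$ and $q$ are new types. The next property is stated for arbitrary facts, since it will also be used with generic nodes.

**Property 6 (Main construction)** *Let $P$ be a $\Pi^0_2$ class over $\sigma$, closed under retracts. There is a set of rules $\mathcal R_P$, with no type of $\sigma$ in a conclusion, such that the following hold for every nonempty $\sigma$-graph $G$.*

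1. *If $G\in P$, then whenever a derived graph $H$ contains $p(w)$, the atom $q(w)$ can be derived from $H$. In particular, $(G,\mathcal R_P,\{C_0\})$ is consistent.*
2. *If $irr(G)\notin P$, then some derived graph $H$ contains an atom $p(w)$ such that $H\cup\{q(w)\}$ is not deducible from $(G,\mathcal R_P)$. In particular, $(G,\mathcal R_P,\{C_0\})$ is inconsistent.*

*If $P$ is decidable, $\mathcal R_P$ can be chosen terminating.*

*Proof:* Write $P=\bigcap_{i\ge0}P_i$ with uniformly r.e. classes $P_i$, and use the list rules $\mathcal L^\bullet$. If $P$ is decidable, take $P_i=P$ and use $\mathcal L$ instead. Let $\tau$ be the vocabulary of the list rules used. For a $\tau$-graph $D$, define:

- $w\in S_p(D)$ if some word leading to $w$ repeats, or lists a subgraph of $D_\sigma$;
- $w\in S_q(D)$ if some word $u$ leading to $w$ repeats, or lists a subgraph $A$ of $D_\sigma$ that belongs to $P_{\#u}$ or is not a retract of $D_\sigma$.

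*These are selectors.* Let $h:D\to D'$ be a homomorphism, and let $u$ witness the membership of $w$. Then $h(u)$ leads to $h(w)$, and $\#h(u)=\#u$. If $h(u)$ repeats, we are done.

Otherwise $u$ does not repeat, so it lists a subgraph $A$ of $D_\sigma$. The atoms $node(a)$ of $u$ have distinct images, so $h$ is injective on the nodes of $A$. Thus $h(u)$ lists the subgraph $h(A)$ of $D'_\sigma$, which is isomorphic to $A$. Membership in $P_{\#u}$ is preserved. So is the failure to be a retract: if $r$ retracts $D'_\sigma$ onto $h(A)$, then $(h|_A)^{-1}\circ r\circ h$ retracts $D_\sigma$ onto $A$.

*The rules.* Both selectors are r.e. In the decidable case there are no ticks, so only finitely many words over the labels of $D$ do not repeat. Whether a repeating word leads to $w$ is decided by reachability tests, one for each ordered pair of equally labelled arcs, possibly identical. Both selectors are then decidable.

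Let $\mathcal R_P$ consist of the list rules, $Sel(S_p,p)$ and $Sel(S_q,q)$, with disjoint private types. In the decidable case, a chase applies the list rules finitely often, by Property 5(1), since the other rules create no $\tau$-atom. After that it interleaves two independent finite chases. So $\mathcal R_P$ is terminating.

Let $H$ be derived from $G$. Then $H_\sigma=G$, and by layering $H_\tau$ is derived from $G$ by the list rules. By Property 2, $p(w)\in H$ implies $w\in S_p(H_\tau)$, and $w\in S_p(H_\tau)$ implies that $p(w)$ can be derived from $H$. The same holds for $q$.

*Part 1.* Let $G\in P$ and $p(w)\in H$, and let $u$ witness $w\in S_p(H_\tau)$. If $u$ lists a retract $A$ of $G$, then $A\in P\subseteq P_{\#u}$. Otherwise $u$ repeats or lists a subgraph that is not a retract. In every case $w\in S_q(H_\tau)$. So $q(w)$ can be derived, which restores a violation at $w$.

*Part 2.* Let $A=irr(G)$ and choose $i$ with $A\notin P_i$, taking $i=0$ in the decidable case. Let $u$ consist of the atoms of $A^+$, each once, followed by $i$ ticks. By Property 5(2), we can derive a graph $H$ in which $u$ leads to a node $w$ and $p(w)$ holds.

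Suppose that $f$ projects $H\cup\{q(w)\}$ into a derived graph $H'$. Since $H'_\sigma=G$, $f$ projects $A$ into $G$. Its composition with a projection $G\to A$ is an automorphism of $A$. By Property 1, $f(A)$ is a retract of $G$ isomorphic to $A$, so $f(A)\notin P_i$.

The word $f(u)$ lists $f(A)$, has $i$ ticks and leads to $f(w)$. By Property 5(3), no other word leads to $f(w)$. Hence $f(w)\notin S_q(H'_\tau)$, which contradicts $q(f(w))\in H'$. Inconsistency follows by Property 3. □

**Theorem 2 (Expressive power of $\mathcal{SRC}$)** *On ground facts, by consistency or by deduction:*

1. *a class is definable with a finite expansion set iff it is decidable and closed under retracts;*
2. *a class is definable with arbitrary rules iff it is $\Pi^0_2$ and closed under retracts.*

*In both cases the single constraint $C_0$ suffices. In the first case the rules can be chosen terminating.*

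*Proof:* The conditions are necessary by Property 4 and the decidability of $\mathcal{SRC}$ for finite expansion sets. They are sufficient by Property 6, since $irr(G)=G$ for ground $G$. For deduction, take the goal $nil(x)$, which is deducible from every nonempty $\sigma$-graph. □

Call a class *invariant* if it does not separate two graphs that have homomorphisms to each other. For anonymous graphs, this means that membership depends only on the associated formula up to logical equivalence.

**Theorem 3 (Anonymous facts)** *On anonymous facts, finite expansion sets with constraints define by consistency exactly the decidable invariant classes. An invariant class is definable by consistency with arbitrary rules iff it is $\Pi^0_2$.*

*Proof:* An invariant class is closed under retracts, and contains $G$ iff it contains $irr(G)$. Property 6 therefore defines it, provided that it is decidable or $\Pi^0_2$ respectively. Conversely, consistency is always $\Pi^0_2$. For a f.e.s. it is decidable, and it is invariant because equivalent facts have isomorphic full graphs. □

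With arbitrary rules, invariance has to be assumed. Take the rule $n(x)\to\exists y\; e(x,y),n(y)$ and the constraint $n(y)\Rightarrow\exists x\; e(x,y)$, in the spirit of Figure 14 of BM. The anonymous fact $\{n(x)\}$ is inconsistent: its derived graphs are trees, and every projection of such a tree into itself fixes the root. The equivalent fact $\{n(x),n(x')\}$ is consistent: the tree of either root can be projected strictly below the other root, once a long enough path has been grown there. Thus general $\mathcal{SRC}$-consistency is not determined by the logical content of the facts.

### 5.4 Some Consequences

Theorem 2 gives simple tests. Planarity, connectedness and "at most ten individuals" are definable with a f.e.s. By contrast, no rules and constraints of $\mathcal{SRC}$ define "at least two individuals".

This limitation disappears if the facts come with a relation $dif$ holding exactly between distinct individuals. Such graphs have no proper retract, so every decidable class of them is definable with a f.e.s.

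The theorem also shows that many extensions of the constraint language add no expressive power.

**Corollary 1** *Let $\mathcal R$ be a f.e.s. and let $K$ be any decidable class closed under retracts. The ground $\sigma$-graphs $G$ such that $G^{\mathcal R}\in K$ form a class defined by a terminating set and $C_0$.*

*Proof:* The class is decidable. Let $A$ be a retract of a ground graph $B$. The inclusion and the retraction extend to homomorphisms $A^{\mathcal R}\to B^{\mathcal R}\to A^{\mathcal R}$. Their composition fixes the individual nodes, so it is an automorphism. By Property 1, $B^{\mathcal R}\in K$ implies $A^{\mathcal R}\in K$. Theorem 2 applies. □

This covers constraints with disjunctive obligations, keys, upper bounds on cardinalities and acyclicity conditions, all checked on the full graph.

**Corollary 2** *Over finite expansion sets and ground facts, Boolean conjunctive queries with negated atoms, evaluated on $G^{\mathcal R}$, define exactly the decidable classes whose complement is closed under retracts. The query $\exists x\,(p(x)\wedge\neg q(x))$ always suffices.*

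*Proof:* A retract is an induced subgraph, so the graphs falsifying such a query form a class closed under retracts. Corollary 1 and Theorem 2 give the upper bound. Conversely, the displayed query holds in $G^{\mathcal R}$ iff $C_0$ is violated. □

## 6. Evolution Rules: $\mathcal{SEC}$ and $\mathcal{SREC}$

In this section facts are ground and classes are defined by deduction.

### 6.1 Guessing and Checking

An *expansion* of a $\sigma$-graph $G$ adds atoms on the nodes of $G$, with types in a vocabulary $\rho$ disjoint from $\sigma$. Evolution rules can guess an expansion, and constraints can check it.

**Property 7** *Let $\varphi$ be a first-order sentence with equality over $\sigma\cup\rho$. There are range restricted rules $\mathcal E_\varphi$ that create no $\sigma$-atom, constraints $\mathcal C_\varphi$ and a goal $Q_\varphi$ such that, for every nonempty ground $\sigma$-graph $G$:*

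1. *if $H$ is $\mathcal E_\varphi$-derived from $G$, has no violation of $\mathcal C_\varphi$, and $Q_\varphi$ projects into $H$, then $H_{\sigma\cup\rho}$ satisfies $\varphi$;*
2. *every expansion of $G$ satisfying $\varphi$ is $H_{\sigma\cup\rho}$ for such an $H$, reached through graphs without violations.*

*Proof:* Put $\varphi$ in negation normal form, and let $\vec x$ list all its variables. The rules $t(\vec y)\to dom(y_j)$, for $t\in\sigma$, mark the nodes of $G$. To *guess* a type means to include a rule adding it to any tuple of marked nodes. We guess the types of $\rho$. For each subformula $\psi$ we introduce a type $T_\psi(\vec x)$, treated as follows.

- If $\psi$ is an atom, a conjunction, a disjunction or an existential formula, rules derive $T_\psi$ on marked nodes from that atom or from the types of the immediate subformulas, following the definition of truth.
- If $\psi=\neg\alpha$, we guess $T_\psi$ and forbid the graph $\{T_\psi(\vec x),\alpha\}$.
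- If $\psi=\forall x_i\,\chi$, we guess $T_\psi$. For every $t\in\sigma$ and every position $j$, we add the constraint $T_\psi(\vec x),\,t(\vec y)\Rightarrow T_\chi(\vec x[x_i:=y_j])$.

Equality atoms are handled by identifying their two variables. The goal is $T_\varphi(\vec x)$.

In a derived graph without violations, $T_\psi(\vec a)$ implies that $\psi(\vec a)$ is true, by induction on $\psi$. This proves (1). For (2), add the marks, then the atoms of the expansion, then all true atoms $T_\psi(\vec a)$ in order of increasing size of $\psi$. □

All atoms involved here are ground, so projections fix them. Further rules whose conclusions use other types can neither create nor restore a violation of $\mathcal C_\varphi$.

We will use the sentence $ord$. It states that $<$ is a linear order with successor relation $succ$ and end points $min$ and $max$, and that $\bar t$ is the complement of $t$ for each $t\in\sigma$. An expansion satisfying $ord$ is a *completion*. A homomorphism between completions is an isomorphism: it sends the $k$-th node to the $k$-th node and the last to the last, and it preserves both $t$ and $\bar t$.

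### 6.2 Positive Constraints

**Theorem 4 (Expressive power of $\mathcal{SEC}$ and $\mathcal{SREC}$)** *On ground facts:*

1. *with range restricted rules, $\mathcal{SEC}$ and $\mathcal{SREC}$ both define exactly the classes in NP;*
2. *$\mathcal{SEC}$ defines exactly the r.e. classes, and so does $\mathcal{SREC}$ when $\mathcal R$ is required to be a f.e.s.;*
3. *$\mathcal{SREC}$ defines exactly the $\Sigma^0_3$ classes.*

*Proof:* (1) For fixed range restricted rules, all worlds are ground and of polynomial size. After removing steps that change nothing, an evolution has polynomial length. Each world is checked in polynomial time on its full graph. This gives membership in NP.

Conversely, by the theorem of Fagin (1974), a class in NP consists of the graphs having an expansion that satisfies some fixed first-order sentence. Property 7 defines it in $\mathcal{SEC}$.

(2) Consistency of a world is decidable in both cases, so the successful evolutions can be enumerated.

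Conversely, let $P$ be r.e. Let $S(D)$ be the set of all nodes of $D$ if a completion of a member of $P$ has a homomorphism to $D$, and let it be empty otherwise. This is an r.e. selector over $\sigma\cup\rho$. Take the evolution rules $\mathcal E_{ord}\cup Sel(S,s)$, the constraints $\mathcal C_{ord}$ and the goal $Q_{ord}\cup\{s(y)\}$. By Properties 2 and 7 and layering, the goal is deduced iff $S$ is nonempty on some completion of $G$. This holds iff $G\in P$.

(3) Deduction asks for a finite evolution satisfying finitely many $\Pi^0_2$ conditions and one r.e. condition. It is therefore $\Sigma^0_3$.

Conversely, let $P=\bigcup_nP^n$ with uniformly $\Pi^0_2$ classes $P^n$. Let $\mathcal E$ consist of $\mathcal E_{ord}$ and the rules

$$min(x)\to\exists y\; zero(y),num(y),\qquad num(x)\to\exists y\; inc(x,y),num(y),\qquad num(x)\to stop(x).$$

Let $\sigma^*$ consist of $\sigma$ and the types of $\mathcal E$. A graph *chooses* $n$ if it has an $inc$-walk of length $n$ from a $zero$ node to a $stop$ node. Let $P'$ be the class of nonempty $\sigma^*$-graphs $D$ such that, for all $n$ and $A$:

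> if $D$ chooses $n$ and a completion of $A$ has a homomorphism to $D$, then $A\in P^n$.

This class is $\Pi^0_2$. It is invariant, hence closed under retracts. Take the inference rules $\mathcal R_{P'}$ of Property 6, the constraints $\mathcal C_{ord}\cup\{C_0\}$ and the goal $Q_{ord}\cup\{stop(y)\}$.

Suppose that $G\in P^n$. Using evolution rules only, guess and check a completion of $G$, build one $inc$-path of length $n$, and put $stop$ on its end. Every world is in $P'$, because the earlier ones choose nothing and the last one chooses only $n$. By Properties 6(1) and 7(2), these worlds are consistent. The goal is deduced.

Suppose conversely that a successful evolution ends in $G_k$, and let $D=(G_k)_{\sigma^*}$. By layering, $D$ is $\mathcal E$-derived from $G$, and $G_k$ is $\mathcal R_{P'}$-derived from $D$. The inference rules create no $\sigma^*$-atom, so the goal projects into $D$, and $D$ has no violation of $\mathcal C_{ord}$. Thus $D$ contains a completion of $G$ and chooses some $n$.

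Assume that $D\notin P'$. Then $irr(D)\notin P'$, and Property 6(2), applied to $D$, provides $H$ and $w$. Taking the new nodes of $H$ outside $G_k$, the graph $G_k\cup H$ is derived from $G_k$. Adding $q(w)$ gives a graph that is not deducible from $(G_k,\mathcal R_{P'})$, since everything derived from $G_k$ is derived from $D$. By Property 3, this contradicts the consistency of $G_k$. Hence $D\in P'$, and $G\in P^n$. □

BM showed that $\mathcal{SRC}$ and $\mathcal{SREC}$ are neither semi-decidable nor co-semi-decidable. We can now locate them exactly.

**Corollary 3** *Consistency and deduction in $\mathcal{SRC}$ are $\Pi^0_2$-complete, and deduction in $\mathcal{SREC}$ is $\Sigma^0_3$-complete. Hardness holds with ground facts and fixed rules, constraints and goal.*

*Proof:* The upper bounds were obtained by counting quantifiers, and hold uniformly in the knowledge base. For hardness, take the class of directed paths whose length belongs to a complete set of the required level. Directed paths have no proper retract, so Theorems 2 and 4 apply. □

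### 6.3 Negative Constraints

With negative constraints only, a closure condition reappears, now directed from a graph to its extensions.

**Definition 5 (Local stability)** *A subgraph $A$ of $B$ is an* $m$-local retract *of $B$ if every set of at most $m$ atoms of $B$ has a homomorphism to $A$ fixing the nodes that it shares with $A$. A class $P$ is* locally stable *if, for some $m$, it contains every graph that has an $m$-local retract in $P$.*

**Theorem 5** *On ground facts and with negative constraints only:*

1. *$\mathcal{SEC}$ defines exactly the locally stable r.e. classes;*
2. *$\mathcal{SREC}$ defines exactly the $\Sigma^0_2$ classes whose complement is closed under retracts, that is, the complements of the classes definable in $\mathcal{SRC}$ with arbitrary constraints.*

*Proof:* A world is now consistent iff no forbidden graph is deducible from it. This is decidable in case (1) and co-r.e. in case (2), which gives the two complexity bounds.

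Let $A=G_0,\dots,G_k$ be a successful evolution, and let $B\supseteq A$ be ground. The same steps produce the graphs $B\cup G_i$ from $B$ and reach the goal. It remains to check that these graphs are consistent.

In case (1), let $m$ bound the sizes of the forbidden graphs, and let $A$ be an $m$-local retract of $B$. The image of a forbidden graph in $B\cup G_i$ would use at most $m$ atoms of $B$. Mapping these to $A$ and fixing $G_i$ would give an image in $G_i$, which is impossible.

In case (2), let $A$ be a retract of $B$. Then $G_i$ is a retract of $B\cup G_i$. By replay, a forbidden graph deducible from $B\cup G_i$ would be deducible from $G_i$. Both closure conditions are thus necessary.

*Sufficiency in (1).* Let $P$ be r.e. and locally stable with constant $m$. Guess a binary type $dif$, as in Property 7, and forbid $dif(x,x)$. Up to renaming, there are finitely many pairs formed of an anonymous $\sigma$-graph $X$ with at most $m$ atoms and a tuple $\vec y$ of distinct nodes of $X$. For each pair, guess a type $no_{X,\vec y}$ and forbid $X\cup\{no_{X,\vec y}(z,\vec y)\}$. The new variable $z$ only keeps the arity positive.

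Let $A^*$ be $A$ together with all atoms of the guessed types, on its nodes, that create no violation. Add the evolution rules $Sel(S,s)$, where $S$ selects all nodes of $D$ if $A^*$ has a homomorphism to $D$ for some $A\in P$, and no node otherwise. The goal is $s(x)$.

If $G\in P$, guessing $G^*$ leads to the goal. Conversely, let $h$ map $A^*$ to a consistent world, with $A\in P$. Because of $dif$, $h$ is injective. Let $X$ be a set of at most $m$ atoms of $G$, sharing the nodes $h(\vec a)$ with $h(A)$. The world cannot contain the corresponding $no$-atom on $h(\vec a)$, so $A^*$ does not contain it on $\vec a$. Hence $X$ has a homomorphism to $A$ sending $h(\vec a)$ to $\vec a$. So $h(A)$ is an $m$-local retract of $G$, and $G\in P$.

*Sufficiency in (2).* Take the inference rules given by Property 6 for the complement of $P$. Add the evolution rule $p(x)\to pick(x)$, forbid $\{pick(x),q(x)\}$, and take the goal $pick(x)$. If $G\notin P$, Property 6(1) makes every world containing a $pick$ atom inconsistent. If $G\in P$, Property 6(2) provides $H$ and $w$ such that $G,\ H\cup\{pick(w)\}$ is a successful evolution. □

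## 7. Complexity of Particular Constraints

We now take the whole knowledge base as input. Individual markers are allowed everywhere, and arities are bounded by a constant, as in Section 7.2 of BM.

A constraint is *range restricted* if its obligation introduces no generic node. It is *disconnected* if its obligation shares no generic node with its trigger. BM left open the complexity of deduction with range restricted constraints, and with disconnected constraints both without rules and with range restricted rules. Recall that $\Theta_2^P$ is the class of problems solvable in polynomial time with logarithmically many queries to an NP oracle.

**Theorem 6** *For bounded arities, range restricted rules, and constraints that are each range restricted or disconnected, consistency and deduction in $\mathcal{SRC}$ are $\Theta_2^P$-complete. Hardness holds without rules, for either kind of constraint alone.*

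*Proof:* The largest derived graph $G^*$ is reached by a derivation of polynomial length (BM, Prop. 12), and $G^{\mathcal R}=irr(G^*)$. We perform three binary searches with an NP oracle.

1. Find the largest number of atoms in a derived graph. Given this number, a nondeterministic machine can construct $G^*$.
2. Find the least number of nodes in the image of a projection of $G^*$ into itself. Given this number too, the machine can construct $irr(G^*)$, as the subgraph induced by such an image.
3. Find the number of disconnected constraints whose obligation projects into $G^*$. Given this number too, the machine can identify exactly these constraints.

One more query asks for a violation. For a range restricted constraint, the machine guesses a projection of the trigger into $irr(G^*)$ and checks that an atom of the obligation is missing. For a disconnected constraint not identified in step 3, any projection of the trigger is a violation. A last query tests the goal. This proves membership in $\Theta_2^P$.

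For hardness, we use the $\Theta_2^P$-complete problem of deciding whether the largest clique of a simple undirected graph $X$ has odd size (Wagner, 1987). We may assume that $X$ has an edge. The answer is yes iff, for every even $k$ between 2 and the number of vertices, the presence of a $k$-clique implies that of a $(k+1)$-clique.

Let $K^e_k$ be the anonymous $k$-clique with symmetric edges of type $e$. Take as facts a ground copy of $X$ with symmetric edges of type $e$. The disconnected constraints $K^e_k\Rightarrow K^e_{k+1}$, for the even $k$ above, express the condition.

For range restricted constraints, extend these facts as follows. Duplicate the edges of $X$ with a second type $f$. Add an individual $b$ with $ok(b)$, and $link(b,v)$ for every vertex $v$. For each even $k$, add $c_k(b)$ and a separate anonymous component, made of a copy of $K^f_{k+1}$ and a node $y_k$ with $c_k(y_k)$ and a $link$ to every node of that copy.

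A projection of the facts into themselves sends $y_k$ to $y_k$ or to $b$. It can send it to $b$ iff $X$ has a $(k+1)$-clique. Thus $y_k$ is absent from the irredundant form exactly in that case. The constraints $K^e_k,\,c_k(x)\Rightarrow ok(x)$ therefore express the same condition.

For deduction, take the goal $e(x,y)$ in both reductions. □

Theorem 15 of BM gives a co-DP bound for consistency with disconnected constraints. Its argument applies to a single constraint. By Theorem 6, the bound does not extend to arbitrary sets of constraints unless $\Theta_2^P=$ co-DP.

## 8. Related Works

The closest results are those of Rudolph and Thomazo (2015) and Bourgaux et al. (2021), stated as Theorem 1. All simulation of Turing machines by rules in this paper is delegated to them. They characterize monotonic reasoning, and hence, by complementation, consistency under negative constraints. Theorem 2 reaches non-monotonic classes with the same notion of termination. The backward walk in rules (L4) and (L5), which delays the use of a new list until its content is known, is adapted from the set constructions of Krötzsch, Marx, and Rudolph (2019) and of Bourgaux et al.

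In database terms, the full graph is the result of the core chase (Deutsch, Nash, & Remmel, 2008). Ellmauthaler, Krötzsch, and Mennicke (2022) study the evaluation of conjunctive queries with negation on this graph. Corollary 2 gives the exact expressive power of that semantics for finite expansion sets.

Languages expressing all computable queries go back to Chandra and Harel (1980). For rules with value invention, completeness has been obtained by allowing negation in rule bodies (Cabibbo, 1998). Our rules contain neither negation nor inequality. Preservation under retracts has long been studied in model theory (Keisler, 1965), and describing such classes by infinitely many implications between positive conditions is a classical idea. Property 6 replaces these implications by finitely many rules and one constraint.

Property 7 is a standard guess-and-check encoding, and the upper bound of Theorem 6 uses the standard census technique. The rule $p(x)\to pick(x)$ in Theorem 5 follows the reduction in Theorem 14 of BM.

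## 9. Conclusion

For specifications with auxiliary types and without individual markers, the results can be summarized as follows.

- On ground facts, inference rules and constraints define exactly the classes closed under retracts that are decidable (for finite expansion sets) or $\Pi^0_2$ (in general). One inclusion between two unary types replaces all constraints.
- On anonymous facts, finite expansion sets and this constraint express every decidable condition invariant under logical equivalence.
- On ground facts, evolution rules with positive constraints remove the closure condition. They yield exactly NP, the r.e. classes or the $\Sigma^0_3$ classes, according to the rules allowed.

The problems left open on particular constraints are $\Theta_2^P$-complete for bounded arities.

We have not characterized $\mathcal{SRC}$ with range restricted rules, nor the non-invariant classes that arbitrary rules define on anonymous facts. The results also bear on the logical semantics that BM asked for. By Corollary 3, a faithful semantics for $\mathcal{SREC}$ must have a $\Sigma^0_3$-hard deduction problem. By the example following Theorem 3, it must also distinguish facts that are classically equivalent, unless the notion of restoration is changed.
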